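\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{On consistent estimation in the ARCH model\\ with stationary liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the consistency theorem of Ilmonen, Torres, Tudor, Viitasaari and Voutilainen for the ARCH model with stationary liquidity. The law of large numbers is proved in $L^1$, for one term of the series solution at a time, so no eighth moment of the process has to be estimated. The same proof yields almost sure convergence, provided only that the process has a finite fourth moment and that the first and second sample moments of the liquidity are consistent.
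\end{abstract}

\section{Introduction}

Many extensions of the ARCH model of Engle \cite{En} and the GARCH model of Bollerslev \cite{Bol} allow an exogenous process to act on the volatility. In the model \eqref{arch} below, this process represents liquidity. Bahamonde, Torres and Tudor \cite{BTT} took it to be the squared increment of a fractional Brownian motion. Ilmonen, Torres, Tudor, Viitasaari and Voutilainen \cite{ITTVV} allowed a general stationary liquidity $L$. Using the AR(1) characterization of \cite{VVI}, they constructed explicit estimators of the parameters, and their main result \cite[Theorems 3.8 and 3.10]{ITTVV} is that these estimators are consistent. A journal version appeared as \cite{VITTV}. We have worked from the arXiv version, to which all statement numbers and comparisons refer.

The difficulty in that result is the law of large numbers for $X_t^2X_{t+n}^2$, where $X$ is the observed process. For ergodic $L$ one could appeal to the ergodicity of the solution, see Brandt \cite{Br} or Debaly and Truquet \cite{DT}. However, the hypotheses of \cite{ITTVV} do not make $L$ ergodic (see Section \ref{examples}). The proof in \cite[Lemma 3.5]{ITTVV} therefore expands $\e(X_0^2X_n^2X_t^2X_{t+n}^2)$ as a fourfold series, builds a summable majorant by tracking the overlaps of four products of innovations, and computes the limit as $t\to\infty$. The sample mean is handled by a separate computation.

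Our aim is to remove these computations. The random variables that obey the law of large numbers in $L^1$ form a closed subspace. Thus it is enough to treat a single term in the series for $X_0^2X_n^2$. Such a term is a function of finitely many innovations times a quadratic polynomial in $L$, and replacing the first factor by its mean leaves an error that is uncorrelated at large lags. Besides being shorter, this argument gives almost sure convergence under weaker assumptions. For Gaussian innovations, the admissible range grows from $\alpha_1<105^{-1/4}\approx0.31$ to $\alpha_1<3^{-1/2}\approx0.58$, which is the whole range in which $X^2$ has an autocovariance function.

The ingredients are classical. The closed subspace step comes from the usual proof of the mean ergodic theorem, and Lemma \ref{product} adapts the proof that the product of a mixing system and an ergodic system is ergodic; see \cite{Pe} for both. Truncating a series in order to study sample moments is standard for linear processes \cite[Chapter 7]{BD}. The series solution can be found in \cite{Br}, while the estimators and the equations behind them are those of \cite{ITTVV}. We prove everything that we need about the model. Birkhoff's theorem enters the consistency proof only to pass from convergence in probability, which is the assertion of \cite{ITTVV}, to almost sure convergence.

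The paper has two further sections. Section \ref{model} constructs the solution and derives the equations for the parameters. Section \ref{estimation} contains the law of large numbers, the consistency theorem and examples.

\section{The model}\label{model}

Fix $\alpha_0\ge0$, $0<\alpha_1<1$ and $l_1>0$, and consider
\begin{equation}\label{arch}
X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\alpha_0+\alpha_1X_{t-1}^2+l_1L_{t-1},\qquad t\in\mathbb Z.
\end{equation}
The innovations $\epsilon_t$ are i.i.d.\ with mean $0$ and variance $1$. The liquidity $L=(L_t)_{t\in\mathbb Z}$ is independent of them, non-negative and strictly stationary, with $\e(L_0)=1$. We work on the canonical space of the sequence $(\epsilon_t,L_t)_{t\in\mathbb Z}$. The shift $T$ on this space preserves the probability measure.

\subsection{The stationary solution}

Put
\[
A_t=\alpha_1\epsilon_t^2,\qquad B_t=\alpha_0+l_1L_t,\qquad \Pi_{t,i}=A_{t-1}\cdots A_{t-i},\qquad \Pi_{t,0}=1.
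\]
Then \eqref{arch} reads $\sigma_{t+1}^2=A_t\sigma_t^2+B_t$. Our moment assumption is
\begin{equation}\label{M}\tag{M}
\e(L_0^2)<\infty\qquad\text{and}\qquad \alpha_1^2\,\e(\epsilon_0^4)<1 .
\end{equation}

\begin{lemma}\label{solution}
The series
\begin{equation}\label{series}
\sigma_t^2=\sum_{i=0}^\infty\Pi_{t,i}B_{t-1-i}
\end{equation}
defines a strictly stationary solution of \eqref{arch}, and no other solution is bounded in probability. It satisfies
\begin{equation}\label{mean}
\mu:=\e(X_0^2)=\frac{\alpha_0+l_1}{1-\alpha_1}.
\end{equation}
Under \eqref{M} we also have $\mu_2:=\e(X_0^4)<\infty$.
\end{lemma}

\begin{proof}
The $i$th term is non-negative and has mean $\alpha_1^i(\alpha_0+l_1)$, so the series converges almost surely. Its sum is independent of $\epsilon_t$, which gives \eqref{mean}. The recursion follows from $\Pi_{t+1,i+1}=A_t\Pi_{t,i}$, and stationarity from $\sigma_t^2=\sigma_0^2\circ T^t$. Any solution $\tilde\sigma^2$ satisfies
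\[
\sigma_t^2-\tilde\sigma_t^2=\Pi_{t,k}\,(\sigma_{t-k}^2-\tilde\sigma_{t-k}^2).
\]
If $\tilde\sigma^2$ is bounded in probability, the right side tends to $0$ in probability as $k\to\infty$, because $\e(\Pi_{t,k})=\alpha_1^k$. Finally, under \eqref{M}, Minkowski's inequality and independence give
\[
\|X_0^2\|_2\le\|\epsilon_0^2\|_2\,\|B_0\|_2\sum_{i=0}^\infty\big(\alpha_1\|\epsilon_0^2\|_2\big)^i<\infty.\qedhere
\]
\end{proof}

From now on, $X$ denotes this solution.

\subsection{Equations for the model parameters}

Assume \eqref{M}. For $k\in\mathbb Z$ write
\[
\gamma(k)=\Cov(X_0^2,X_k^2),\qquad s(k)=\Cov(L_0,L_k),\qquad \kappa=\frac{\Var(\epsilon_0^2)}{\e(\epsilon_0^4)},
\]
and
\begin{equation}\label{P}
P_k(x)=\gamma(k)x^2-\big(\gamma(k+1)+\gamma(k-1)\big)x+\gamma(k)-\kappa\mu_2\one_{k=0}.
\end{equation}
The following Yule--Walker type equations are those of \cite[Lemma 2.7]{ITTVV}.

\begin{lemma}\label{YW}
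For every $k\in\mathbb Z$ we have $P_k(\alpha_1)=l_1^2s(k)$.
\end{lemma}

\begin{proof}
Let $D_t=\sigma_t^2(\epsilon_t^2-1)$. By \eqref{arch} and \eqref{mean},
\[
Z_t:=(X_t^2-\mu)-\alpha_1(X_{t-1}^2-\mu)=D_t+l_1(L_{t-1}-1).
\]
The $D_t$ are square integrable martingale differences for the filtration $\mathcal F_t$ generated by the whole process $L$ and by $(\epsilon_u)_{u\le t}$. Moreover, $\e(D_t^2\mid\mathcal F_{t-1})=\kappa\,\e(X_t^4\mid\mathcal F_{t-1})$. Hence
\begin{equation}\label{cond}
\e\big(Z_1Z_{k+1}-\kappa X_1^4\one_{k=0}\,\big|\,L\big)=l_1^2(L_0-1)(L_k-1).
\end{equation}
The two sides have expectations $P_k(\alpha_1)$ and $l_1^2s(k)$.
\end{proof}

Fix distinct lags $n,m$ with $n\ne0$ and $s(m)\neq0$, and define $a,b,c$ by
\begin{equation}\label{Q}
ax^2+bx+c=P_n(x)-\frac{s(n)}{s(m)}P_m(x).
\end{equation}
By Lemma \ref{YW}, $\alpha_1$ is a root of \eqref{Q}, so $g:=b^2-4ac=(2a\alpha_1+b)^2\geq 0$. Let $\eta\in\{-1,1\}$ be the sign of $2a\alpha_1+b$, with either value allowed when $g=0$. If $a\ne0$, then
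\begin{equation}\label{parameters}
\alpha_1=\frac{-b+\eta\sqrt g}{2a},\qquad l_1=\sqrt{\frac{P_m(\alpha_1)}{s(m)}},\qquad \alpha_0=\mu(1-\alpha_1)-l_1 .
\end{equation}

\section{Parameter estimation}\label{estimation}

As in \cite{ITTVV}, we observe $X_1^2,\dots,X_N^2$ and regard $s(\cdot)$ and $\kappa$ as known. We estimate $\mu$, $\mu_2$ and $\gamma$ by
\[
\hat\mu_N=\frac1N\sum_{t=1}^NX_t^2,\qquad \hat\mu_{2,N}=\frac1N\sum_{t=1}^NX_t^4,
\]
\[
\hat\gamma_N(\pm k)=\frac1N\sum_{t=1}^{N-k}(X_t^2-\hat\mu_N)(X_{t+k}^2-\hat\mu_N),\qquad k\ge0.
\]

\subsection{Consistency of the sample moments}

For an integrable random variable $U$, let $M_NU=\frac1N\sum_{t=1}^NU\circ T^t$. Define
\[
\cE=\big\{U\in L^1:\ \|M_NU-\e U\|_1\to0\text{ as }N\to\infty\big\}.
\]

\begin{lemma}\label{closed}
The set $\cE$ is a closed, shift invariant linear subspace of $L^1$. It contains every $U\in L^2$ such that $\Cov(U,U\circ T^t)\to0$ as $t\to\infty$.
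\end{lemma}

\begin{proof}
Linearity is clear, and shift invariance holds because $T$ preserves the measure. The other two claims follow from
\[
\|M_NU-\e U\|_1\le\|M_NU'-\e U'\|_1+2\|U-U'\|_1
\]
and
\[
\Var(M_NU)\le\frac2N\sum_{t=0}^{N-1}\big|\Cov(U,U\circ T^t)\big|.\qedhere
\]
\end{proof}

\begin{lemma}\label{product}
Let $W$ be an integrable function of finitely many innovations, and let $V$ be an integrable function of $L$. Then $(W-\e W)V\in\cE$. In particular, $V\in\cE$ implies $WV\in\cE$.
\end{lemma}

\begin{proof}
Put $U=(W-\e W)V$, so that $\e U=0$. Suppose first that $W$ and $V$ are bounded. For large $t$, the variables $W$ and $W\circ T^t$ involve disjoint sets of innovations. Then $W$, $W\circ T^t$ and $L$ are independent, so $\e\big(U\cdot (U\circ T^t)\big)=0$. Hence $U\in\cE$ by Lemma \ref{closed}.

In general, apply this to $W\one_{|W|\le r}$ and $V\one_{|V|\le r}$. As $r\to\infty$, the resulting elements of $\cE$ converge to $U$ pointwise and are dominated by the integrable variable $(|W|+\e|W|)|V|$. Since $\cE$ is closed, $U\in\cE$. The last claim follows from $WV=U+(\e W)V$.
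\end{proof}

Our only assumption on the dependence within $L$ is that its own first and second sample moments are consistent:
\begin{equation}\label{E}\tag{E}
L_0\in\cE\qquad\text{and}\qquad L_0L_k\in\cE\quad\text{for every }k\ge0.
\end{equation}

\begin{lemma}\label{moments}
Assume \eqref{M} and \eqref{E}. Then $X_0^2\in\cE$ and $X_0^2X_k^2\in\cE$ for every $k\geq 0$. Moreover, $\hat\mu_N\to\mu$, $\hat\mu_{2,N}\to\mu_2$ and $\hat\gamma_N(k)\to\gamma(k)$ in probability and almost surely.
\end{lemma}

\begin{proof}
Put $W_{t,i}=\epsilon_t^2\Pi_{t,i}$, a square integrable function of finitely many innovations. By \eqref{series},
\begin{equation}\label{expansion}
X_0^2=\sum_{i\ge0}W_{0,i}B_{-1-i},\qquad
X_0^2X_k^2=\sum_{i,j\ge0}\big(W_{0,i}W_{k,j}\big)\big(B_{-1-i}B_{k-1-j}\big).
\end{equation}
Every $B_u$ and every $B_uB_v$ is a linear combination of $1$, $L_u$, $L_v$ and $L_uL_v$, so it lies in $\cE$ by \eqref{E}. By Lemma \ref{product}, every term in \eqref{expansion} lies in $\cE$. The terms are non-negative and the sums are integrable by Lemma \ref{solution}, so both series converge in $L^1$. Since $\cE$ is closed, both sums lie in $\cE$.

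Convergence in probability now follows from $\hat\mu_N=M_N(X_0^2)$, $\hat\mu_{2,N}=M_N(X_0^4)$ and
\[
\hat\gamma_N(k)=\frac{N-k}{N}\Big(M_{N-k}(X_0^2X_k^2)-\hat\mu_N\,M_{N-k}(X_0^2+X_k^2)+\hat\mu_N^2\Big).
\]
Birkhoff's theorem \cite[Chapter 2]{Pe} states that $M_NU$ converges almost surely whenever $U$ is integrable and $T$ preserves the measure, with no ergodicity required. For $U\in\cE$ the limit must be $\e U$. The same identities therefore give almost sure convergence.
\end{proof}

\subsection{Consistency of the parameter estimators}

\begin{defi}\label{estimators}
Define $\hat P_k,\hat a,\hat b,\hat c$ by putting $\hat\gamma_N$ and $\hat\mu_{2,N}$ in place of $\gamma$ and $\mu_2$ in \eqref{P} and \eqref{Q}. With principal square roots, set
\[
\hat\alpha_1=\frac{-\hat b+\eta\sqrt{\hat b^2-4\hat a\hat c}}{2\hat a},\qquad
\hat l_1=\sqrt{\frac{\hat P_m(\hat\alpha_1)}{s(m)}},\qquad
\hat\alpha_0=\hat\mu_N(1-\hat\alpha_1)-\hat l_1 .
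\]
When $\hat a=0$, the estimators are given arbitrary values.
\end{defi}

For $m=0$ these are the estimators of \cite[Definition 3.7]{ITTVV}, and $a,b,c,g$ are the quantities denoted there by $a_0,b_0,c_0,g_0$. For $m\neq0$ they are the estimators of \cite[Definition 3.9]{ITTVV}, with $(n_1,n_2)=(n,m)$. The use of the correct sign $\eta$ is also the convention of that paper \cite[Remark 3.11]{ITTVV}.

\begin{theorem}\label{main}
Assume \eqref{M}, \eqref{E} and $a\ne0$. Then
\[
(\hat\alpha_0,\hat\alpha_1,\hat l_1)\to(\alpha_0,\alpha_1,l_1)
\]
in probability and almost surely. If $g>0$, then almost surely the estimators are real for all large $N$.

Conditions \eqref{M} and \eqref{E} hold in particular when $\e(L_0^4)<\infty$, $\alpha_1^4\,\e(\epsilon_0^8)<1$ and, for every $k\geq0$,
\begin{equation}\label{old}
\Cov(L_0,L_t)\to0,\qquad \Cov(L_0L_k,L_tL_{t+k})\to0\qquad\text{as }t\to\infty.
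\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{moments}, the variables $\hat\mu_N,\hat a,\hat b,\hat c$ and the coefficients of $\hat P_m$ converge to their theoretical values in both senses. The estimators are functions of these quantities. The functions are continuous at the limit point, because $a\neq0$ and the principal square root is continuous at every point of $[0,\infty)$. Their values there are given by \eqref{parameters}. If $g>0$, both radicands have positive limits, so first $\hat\alpha_1$, and then $\hat l_1$ and $\hat\alpha_0$, are eventually real.

For the last assertion, \eqref{M} follows from the Cauchy--Schwarz inequality, and \eqref{E} follows from \eqref{old} by Lemma \ref{closed}.
\end{proof}

The conditions in the last assertion are among the hypotheses of \cite[Theorems 3.8 and 3.10]{ITTVV}, so both of those theorems are now proved. The third order covariance condition imposed there is not needed. We add three remarks, none of which is used in the proof.

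\begin{rem}
For $m\ne0$ the sign can be read from the data. In this case $c=a$, so the roots of \eqref{Q} are $\alpha_1$ and $1/\alpha_1$, and $2a\alpha_1+b=a(\alpha_1-1/\alpha_1)$. Hence $g>0$ and $\eta=-\sgn a$. Theorem \ref{main} therefore remains true with $-\sgn\hat a$ in place of $\eta$.
\end{rem}

\begin{rem}
Condition \eqref{M} is necessary for $\gamma$ to exist. Indeed, suppose that $\e(X_0^4)=\e(\sigma_0^4)\e(\epsilon_0^4)$ is finite. Squaring the recursion gives
\[
\e(\sigma_0^4)\ge\alpha_1^2\,\e(\epsilon_0^4)\,\e(\sigma_0^4)+\e(B_0^2).
\]
Since $\e(B_0^2)\geq l_1^2\e(L_0^2)>0$, both parts of \eqref{M} follow.
\end{rem}

\begin{rem}
Under \eqref{M}, condition \eqref{E} is necessary for Lemma \ref{moments}. Let $U$ be $X_0^2$ or $X_0^2X_k^2$, and abbreviate its expansion \eqref{expansion} as $\sum WV$. Then
\[
U-\e(U\mid L)=\sum(W-\e W)V\in\cE
\]
by Lemmas \ref{closed} and \ref{product}. If all these $U$ lie in $\cE$, it follows that $\e(U'\mid L)\in\cE$ for every linear combination $U'$ of their shifts and of constants. Now $\e(Z_1\mid L)=l_1(L_0-1)$ and \eqref{cond} give \eqref{E}.
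\end{rem}

\subsection{Examples}\label{examples}

\subsubsection{Ergodic liquidities}

If $L$ is ergodic and $\e(L_0^2)<\infty$, then \eqref{E} holds by the ergodic theorem in $L^1$. This covers the three examples of \cite{ITTVV} without any covariance computation. The squared increments of a compensated Poisson process are i.i.d. The increments over $[t,t+1]$ of a fractional Brownian motion and of a Rosenblatt process are, respectively, single and double Wiener integrals of a fixed kernel translated by $t$. Each is therefore a fixed measurable function of a shifted i.i.d.\ sequence, namely the increment paths of the driving Brownian motion on the intervals $[j,j+1]$. Hence their squares form ergodic sequences.

\subsubsection{A non-ergodic liquidity}

Toss a fair coin once. On heads, let the $L_t$ be i.i.d.\ and uniform on $\{\frac12,\frac32\}$. On tails, let them be i.i.d.\ gamma variables with shape $4$ and rate $4$. Both laws have mean $1$ and variance $\frac14$, so the conditional means of $L_u$ and $L_uL_v$ do not depend on the coin. Two such monomials with disjoint sets of indices are therefore uncorrelated. Thus $L$ satisfies \eqref{old}, and indeed all the conditions on the liquidity in \cite[Lemma 3.5]{ITTVV}. It is not ergodic, since the invariant event that $L_t\in\{\frac12,\frac32\}$ for all $t$ has probability $\frac12$.

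\begin{thebibliography}{99}

\bibitem{BTT} N. Bahamonde, S. Torres and C. A. Tudor. ARCH model and fractional Brownian motion. \emph{Statistics and Probability Letters} 134 (2018), 70--78.

\bibitem{Bol} T. Bollerslev. Generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics} 31 (1986), 307--327.

\bibitem{Br} A. Brandt. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \emph{Advances in Applied Probability} 18 (1986), 211--220.

\bibitem{BD} P. J. Brockwell and R. A. Davis. \emph{Time Series: Theory and Methods}, second edition. Springer, 1991.

\bibitem{DT} Z. M. Debaly and L. Truquet. Iterations of dependent random maps and exogeneity in nonlinear dynamics. arXiv:1908.00845.

\bibitem{En} R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50 (1982), 987--1007.

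\bibitem{ITTVV} P. Ilmonen, S. Torres, C. Tudor, L. Viitasaari and M. Voutilainen. On generalized ARCH model with stationary liquidity. arXiv:1806.08608 (2018).

\bibitem{Pe} K. Petersen. \emph{Ergodic Theory}. Cambridge University Press, 1983.

\bibitem{VITTV} M. Voutilainen, P. Ilmonen, S. Torres, C. Tudor and L. Viitasaari. On the ARCH model with stationary liquidity. \emph{Metrika} 84 (2021), 195--224.

\bibitem{VVI} M. Voutilainen, L. Viitasaari and P. Ilmonen. On model fitting and estimation of strictly stationary processes. \emph{Modern Stochastics: Theory and Applications} 4 (2017), 381--406.

\end{thebibliography}

\end{document}
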